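# Adaptive Triggered Probabilities in Push-LSVRG-UP: A Staircase of Critical Step-Sizes over Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algorithm *Push-LSVRG-UP* of Hu et al., each agent recomputes its local batch gradient with its own fixed probability, taken from an interval $[\underline p,\bar p]$. This paper asks which step-sizes remain safe when an agent may revise that probability, within the same interval, after observing its iterates. For convex smooth components with a strongly convex average, fixed probabilities impose no restriction on the step-size, whereas adaptive ones impose a polynomial restriction. On every strongly connected directed network, the critical step-size equals

$$\frac1L\,\inf_{J\ge1}\max\Big\{(\underline p/\bar p)^{J/(J+1)},\ \underline p^{\,1/(2J+2)}\Big\}$$

for large $\bar p/\underline p$, up to network constants and a power of $\ln(\bar p/\underline p)$. Below this level, every triggering rule gives linear convergence. Above it, one agent using only its own iterates can make the mean-square error grow exponentially. The threshold has infinitely many phases. It is of order $\underline p^{1/4}/L$, up to logarithms, when agents may add triggers at will, and it is of order $\underline p/(\bar pL)$ when triggers are very rare.

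## 1 Introduction

Variance reduction allows a network of agents to reach an exact solution at a linear rate while reading only a few samples in most iterations. The underlying problem is

$$\min_{u\in\mathbb R^n} f(u):=\frac1m\sum_{i=1}^m f_i(u),\qquad f_i(u)=\frac1{q_i}\sum_{s=1}^{q_i}f_{i,s}(u),\tag{1}$$

where only agent $i$ knows the components $f_{i,s}$. In the loopless stochastic variance-reduced gradient (*LSVRG*) method, an agent stores its batch gradient at a past iterate, called the *anchor*. Occasionally it *triggers*, which means that it moves the anchor to its current iterate. Triggering is a local decision that needs no communication, so an agent may well base it on what it observes. This paper determines how much that freedom costs.

### 1.1 Literature review

Push-sum [2] and its combinations with gradient tracking (GT) [3], [4] handle unbalanced directed networks. Variance reduction was added to GT in *GT-SAGA* and *GT-SVRG* [5] and, for column-stochastic weights, in *Push-SAGA* [6]. Those complexity bounds are quadratic in the condition number. For undirected networks, linear and accelerated bounds appear in [7].

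The closest work is *Push-LSVRG-UP* of Hu et al. [1]. It brings the loopless form [9], [10] of *SVRG* [8] to directed networks and gives each agent its own constant triggered probability. Its step-size condition contains the ratio $\underline p/\bar p$ of the smallest probability to the largest. In the centralized analysis of Morin and Giselsson [11], unequal but constant update frequencies cause no such factor. It is therefore natural to ask whether this ratio ever reflects a real obstruction.

Probabilities that follow a prescribed schedule are analyzed in [12], [13]. Data-dependent tests for ending an epoch are proposed as heuristics in [14], [15], for variants of *SVRG* that differ from the one studied here. We know of no earlier step-size threshold for history-dependent triggered probabilities, even with one agent.

Our proofs use the comparison with earlier iterates from the last-iterate analysis of stochastic gradient descent [16], [17], an exponential supermartingale from [18], and the good-$\lambda$ method [19].

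### 1.2 Statement of Contributions

1. We prove linear convergence under every history-dependent triggering rule, with step-sizes that can exceed $\underline p/(\bar pL)$ by a polynomial factor (Theorem 2).
2. For every network, we construct a problem and a rule that diverge above the same threshold, up to logarithmic factors (Theorem 3). The two theorems determine the exponent in every phase.
3. We identify the role of the ratio $\underline p/\bar p$ for convex components. It can be removed when the probabilities are constant (Theorem 1). When they are adaptive and very small, it gives the critical step-size up to constants (Corollary 1).

### 1.3 Organization

Section 2 states the assumptions, and Section 3 describes the algorithm. Section 4 presents the main results and the supporting estimates. Section 5 constructs the divergent instance, and Section 6 concludes. The theorems are proved in the Appendix.

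## 2 Preliminaries

### 2.1 Basic Notations

**Table 1. Basic notations.**

| Symbols | Definitions |
|---|---|
| $\Vert\cdot\Vert$, $(x)_+$, $\otimes$ | Euclidean norm, positive part, Kronecker product |
| $1_m$, $\mathbf 1\{\cdot\}$ | all-ones vector, indicator |
| $\Vert x\Vert_\pi$ | $(\sum_i\Vert x^i\Vert^2/\pi_i)^{1/2}$; also the induced matrix norm |
| $\mathbb E_k$ | expectation given the history $\mathcal F_k$ before iteration $k$ |
| $C,\ c$ | positive constants that depend only on the weight matrix and may change between occurrences |
| $C_0$ | a finite constant that may depend on the problem, the parameters and the initial points, but not on time or on the triggering rule |

### 2.2 Communication Network Model

**Assumption 1.** The weight matrix $A\in\mathbb R^{m\times m}$ is nonnegative, column-stochastic and irreducible, and has a positive diagonal.

Let $\pi>0$ satisfy $A\pi=\pi$ and $1_m^\top\pi=1$. Then $\|A\|_\pi=1$ and $\sigma:=\|A-\pi1_m^\top\|_\pi<1$; see [1], [20]. Since $A^k1_m$ is positive and tends to $m\pi$, the following constants are finite:

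$$\vartheta:=\frac{\max_i\pi_i}{\min_i\pi_i},\qquad \tilde Y:=\sup_{k,i}\frac1{(A^k1_m)_i},\qquad \kappa:=\frac{\tilde Y\sqrt\vartheta}{(1-\sigma)^2},\qquad \rho:=\frac{1+\sigma}2 .$$

The case $m=1$ is allowed and gives centralized *LSVRG*.

### 2.3 Problem Reformulation

Agent $i$ keeps a copy $z^i$ of the decision variable. The aim is to drive every copy to the minimizer $z^*$ of (1).

**Assumption 2.** The function $f$ is $\mu$-strongly convex with $\mu>0$.

**Assumption 3.** Every $f_{i,s}$ is convex and has an $L$-Lipschitz gradient.

We write $Q:=L/\mu$.

**Remark 1.** The assumptions of [1] require every $f_i$ to be strongly convex but allow nonconvex components. Neither set of assumptions contains the other.

## 3 Algorithm Development

Algorithm 1 is *Push-LSVRG-UP*, indexed as in the analysis of [1]. The only change is that the triggered probabilities may vary.

> **Algorithm 1.** *Push-LSVRG-UP* with adaptive triggered probabilities.
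>
> **Initialize:** deterministic points $x_0^i=z_0^i=w_0^i$, with $y_0^i=1$ and $v_{-1}^i=g_{-1}^i=0$.
>
> For $k=0,1,\dots$, every agent $i$ performs the following steps.
>
> 1. **Gradient estimation:** draw $s=s_k^i$ uniformly from $\{1,\dots,q_i\}$, independently of $\mathcal F_k$ and of the other agents' samples. Set $g_k^i=\nabla f_{i,s}(z_k^i)-\nabla f_{i,s}(w_k^i)+\nabla f_i(w_k^i)$.
> 2. **GT step:** $v_k^i=\sum_jA_{ij}v_{k-1}^j+g_k^i-g_{k-1}^i$.
> 3. **Push-sum step:** $x_{k+1}^i=\sum_jA_{ij}x_k^j-\alpha v_k^i$, $\ y_{k+1}^i=\sum_jA_{ij}y_k^j$, $\ z_{k+1}^i=x_{k+1}^i/y_{k+1}^i$.
> 4. **Triggering:** set $w_{k+1}^i=z_k^i$ if the agent triggers, and $w_{k+1}^i=w_k^i$ otherwise.

The history $\mathcal F_k$ contains all samples and triggering decisions of iterations $0,\dots,k-1$. Hence $x_k$, $z_k$ and $w_k$ are $\mathcal F_k$-measurable.

**Assumption 4.** The probabilities $p_k^i:=\mathbb P(\text{agent }i\text{ triggers at iteration }k\mid\mathcal F_k)$ satisfy

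$$0<\underline p\le\underline p_i\le p_k^i\le\bar p_i\le\bar p\le1$$

for deterministic bounds $\underline p,\underline p_i,\bar p_i,\bar p$.

Put

$$R:=\frac{\bar p}{\underline p},\qquad R_{\rm loc}:=\max_i\frac{\bar p_i}{\underline p_i}\le R,\qquad \Lambda:=\ln\frac e{\underline p},\qquad \mathrm{MSE}_k:=\mathbb E\sum_i\|z_k^i-z^*\|^2 .$$

The constant probabilities of [1] correspond to $R_{\rm loc}=1$.

Given $A,L,\underline p,\bar p$, call a step-size *safe* if $\mathrm{MSE}_k\to0$ for every problem, initial point and triggering rule satisfying Assumptions 2–4, whatever $\mu$, $n$ and $q_i$ are. The *critical step-size* $\alpha^*$ is the supremum of those $\bar\alpha$ for which every step-size in $(0,\bar\alpha]$ is safe.

## 4 Convergence Analysis

### 4.1 Main Results

The first theorem is a baseline obtained by standard arguments in the spirit of [9]–[11].

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $0<\alpha\le1/(200\kappa R_{\rm loc}L)$. Then $\mathrm{MSE}_k\le C_0(1+\nu)^{-k}$ with $\nu=\min\{\alpha\mu/2,\ \underline p/3\}$.*

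The main results concern the quantity

$$\Psi:=\inf_{J\in\{1,2,\dots\}}\max\big\{R^{-J/(J+1)},\ \underline p^{\,1/(2J+2)}\big\}.\tag{2}$$

Since $\underline p\le1/R$, we have $R^{-1}\le\Psi\le R^{-1/4}$. For $R>1$, the first entry of the maximum decreases in $J$ and the second increases. The first is at least the second exactly when $R^{2J}\le1/\underline p$. Therefore the infimum is attained, and

$$\Psi=\min\big\{R^{-J_0/(J_0+1)},\ \underline p^{\,1/(2J_0+4)}\big\},\qquad J_0:=\lfloor\theta/2\rfloor,\qquad \theta:=\frac{\ln(1/\underline p)}{\ln R}\ge1.\tag{3}$$

**Table 2. The first phases of $\Psi$.**

| $\theta$ | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,16/3]$ | $[16/3,6]$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\Psi$ | $\underline p^{1/4}$ | $R^{-1/2}$ | $\underline p^{1/6}$ | $R^{-2/3}$ | $\underline p^{1/8}$ | $\to R^{-1}$ |

**Theorem 2.** *Suppose that Assumptions 1–4 hold. There is $c>0$, depending only on $A$, such that if*

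$$0<\alpha\le\frac{c\,\Psi}{\Lambda^6L},$$

*then $\mathrm{MSE}_k\le C_0(1+\nu)^{-k}$ with $\nu=\min\{\alpha\mu/2,\ \underline p/(5\Lambda)\}$.*

**Theorem 3.** *Suppose that Assumption 1 holds. There are $C$ and $R_0\ge e$, depending only on $A$, with the following property. If $R\ge R_0$ and $\alpha\ge C\Psi/L$, then some problem and triggering rule satisfying Assumptions 2–4 give*

$$\limsup_{k\to\infty}\mathrm{MSE}_k^{1/k}\ge1+\underline p$$

*from every common initial point other than $z^*$. Only agent $1$ adapts its probability, and $p_k^1$ is a function of $(z_k^1,w_k^1)$.*

**Corollary 1.** *For $R\ge R_0$,*

$$c\max\Big\{\frac1R,\ \frac{\Psi}{\ln^{12}R}\Big\}\le\alpha^*L\le C\Psi .$$

*If in addition $\ln(1/\underline p)\ge2\ln^2R$, then $c\,\underline p/\bar p\le\alpha^*L\le C\underline p/\bar p$.*

The proofs are in the Appendix. Table 3 lists the resulting iteration complexities. The directivity constant $\delta$ of [1] satisfies $\kappa\le\delta/(1-\sigma)^2$.

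**Table 3. Order of the coefficient of $\ln(1/\epsilon)$ in the iteration complexity (see Remark 1 for the assumptions).**

| Result | Probabilities | Coefficient |
|---|---|---|
| Hu et al. [1] | constant | $\frac1{(1-\sigma)\underline p}+\frac{\delta Q^2R}{(1-\sigma)^2}$ |
| Theorem 1 | constant | $1/\underline p+\kappa Q$ |
| Theorem 1 | adaptive | $1/\underline p+\kappa QR$ |
| Theorem 2 | adaptive | $\Lambda/\underline p+C\Lambda^6Q/\Psi$ |

**Remark 2.** Suppose that agents trigger with probability at least $1/q$ and may add triggers at will, so that $\bar p=1$. On a fixed network, Theorem 1 gives the coefficient $\mathcal O(qQ)$. Theorem 2 gives $q+q^{1/4}Q$ up to logarithms.

**Remark 3.** The critical step-size is uniform in $\mu$, and the instance in Theorem 3 is ill-conditioned. Theorem 3 therefore does not show that the ratio is needed in a step-size rule that also shrinks with $\mu/L$, such as the rule in [1].

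### 4.2 Sketch of The Proof

In Section 4 and Appendices A and B, we rescale so that $L=1$. Define

$$h_{i,s}(u):=\nabla f_{i,s}(u)-\nabla f_{i,s}(z^*),\qquad h_i:=\frac1{q_i}\sum_sh_{i,s},\qquad G_i(u):=\frac1{q_i}\sum_s\|h_{i,s}(u)\|^2 .$$

With $s=s_k^i$,

$$\hat g_k^i:=g_k^i-\nabla f_i(z^*)=h_{i,s}(z_k^i)-\big(h_{i,s}(w_k^i)-h_i(w_k^i)\big).\tag{4}$$

Let $\bar x_k$ and $\bar g_k$ be the averages of $x_k^i$ and $g_k^i$ over the agents. We follow five error terms:

1. the agreement error $e_k:=\frac1m\sum_i\|z_k^i-\bar x_k\|^2$;
2. the optimality gap $F_k:=f(\bar x_k)-f(z^*)$;
3. the gradient error at the iterates, $P_k:=\frac1m\sum_iG_i(z_k^i)$;
4. the gradient error at the anchors, $\Delta_k:=\frac1m\sum_iG_i(w_k^i)$;
5. the realized estimator error $Z_k:=\frac1m\sum_i\|\hat g_k^i\|^2$.

The following heuristic explains (2) and is not used in the proofs. An anchor that produces unit variance for $1/\underline p$ iterations lets the iterate diffuse to squared distance $\alpha^2/\underline p$, while the typical gap is only $\alpha$. A rarely sampled component can turn this displacement into a jump along a direction of higher curvature. The squared length shrinks by a factor $\alpha^2$, but an agent can favor the moments after such jumps by a factor $R$. The anchor it selects then produces the next generation of jumps.

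After $J$ generations, the size of the jumps limits the variance to $\alpha^{2J+2}/\underline p$, and their frequency limits it to $\alpha(\alpha R)^J$. Instability requires both quantities to exceed one. Section 5 realizes this mechanism. For convergence, we bound the errors at trigger times on a sequence of time scales, one scale for each generation.

### 4.3 Auxiliary Results

The first lemma controls the agreement error. Its proof uses only linear recursions, so it holds for any inner-product norm on $\mathbb R^n$.

**Lemma 1.** *There are $\mathcal F_k$-measurable variables $\mathcal E_k\ge e_k$ such that*

$$\mathcal E_{k+1}\le\rho\,\mathcal E_k+144(1-\rho)\kappa^2\alpha^2Z_k.\tag{5}$$

*If the initial points agree and all $\nabla f_i(z^*)$ vanish, then $\mathcal E_0=0$.*

*Proof.* Column-stochasticity gives $\sum_iv_k^i=\sum_ig_k^i$ and $\sum_iy_k^i=m$. Hence $\bar x_{k+1}=\bar x_k-\alpha\bar g_k$. Since $\nabla f(z^*)=0$, we also have $\|\bar g_k\|^2\le Z_k$.

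Put $\hat x_k:=x_k-y_k\otimes\bar x_k$ and $\hat v_k:=v_k-\hat g_k$. The blocks of each vector sum to zero. With $A$ acting blockwise,

$$\hat v_{k+1}=A\hat v_k+(A-I)\hat g_k,\qquad \hat x_{k+1}=A\hat x_k-\alpha(\hat v_k+\hat g_k-y_{k+1}\otimes\bar g_k).$$

Let $|\cdot|:=(\min_i\pi_i/m)^{1/2}\|\cdot\|_\pi$. Since $\|y_{k+1}\|_\pi\le\|1_m\|_\pi$, both $|\hat g_k|$ and $|y_{k+1}\otimes\bar g_k|$ are at most $\sqrt{Z_k}$. Thus

$$|\hat v_{k+1}|\le\sigma|\hat v_k|+2\sqrt{Z_k},\qquad |\hat x_{k+1}|\le\sigma|\hat x_k|+\alpha|\hat v_k|+2\alpha\sqrt{Z_k}.$$

The quantity $V_k:=|\hat x_k|+\frac{2\alpha}{1-\sigma}|\hat v_k|$ therefore satisfies $V_{k+1}\le\rho V_k+\frac{6\alpha}{1-\sigma}\sqrt{Z_k}$. Convexity of the square gives (5) for $\mathcal E_k:=\vartheta\tilde Y^2V_k^2$. Finally, $z_k^i-\bar x_k=\hat x_k^i/y_k^i$ gives $e_k\le\mathcal E_k$, and $\hat v_0^i=\nabla f_i(z^*)$ gives the last claim. ∎

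The next lemma collects the consequences of convexity and smoothness.

**Lemma 2.** *For every $u\in\mathbb R^n$,*

$$P_k\le4\big(f(u)-f(z^*)\big)+\frac2m\sum_i\|z_k^i-u\|^2,\qquad \mathbb E_kZ_k\le2P_k+2\Delta_k,\tag{6}$$

$$\begin{aligned}\|\bar x_{k+1}-u\|^2\le{}&\|\bar x_k-u\|^2-2\alpha\big(f(\bar x_k)-f(u)\big)+\alpha e_k+\alpha^2Z_k\\&-2\alpha(\bar g_k-\mathbb E_k\bar g_k)^\top(\bar x_k-u).\end{aligned}\tag{7}$$

*In particular, $P_k\le4F_k+2e_k$.*

*Proof.* By [21, Theorem 2.1.5],

$$\|h_{i,s}(u)\|^2\le2\big(f_{i,s}(u)-f_{i,s}(z^*)-\nabla f_{i,s}(z^*)^\top(u-z^*)\big).$$

Averaging gives $\frac1m\sum_iG_i(u)\le2(f(u)-f(z^*))$. The first part of (6) follows because $h_{i,s}$ is $1$-Lipschitz, and the second follows from (4).

Convexity and smoothness of $f_i$ give

$$\nabla f_i(z_k^i)^\top(\bar x_k-u)\ge f_i(\bar x_k)-f_i(u)-\tfrac12\|z_k^i-\bar x_k\|^2 .$$

Average this over $i$ and insert it in the expansion of $\|\bar x_k-\alpha\bar g_k-u\|^2$ to obtain (7). ∎

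For a horizon $T$ and a nonnegative process $X$, define

$$[X]:=\sum_{k=0}^T(1+\nu)^k\,\mathbb EX_k .$$

We write $x\preceq y$ if $x\le y+C_0$ with $C_0$ independent of $T$. Over any fixed number of iterations there are finitely many sequences of samples and triggers. A fixed number of initial terms can therefore always be absorbed into $C_0$.

**Lemma 3.** *If $\alpha\le1/(3\kappa)$ and $0<\nu\le\min\{\alpha\mu/2,\underline p/3\}$, then*

$$[\mathcal E]\preceq288\kappa^2\alpha^2[Z],\qquad [F]\preceq\alpha[Z]+[\mathcal E],\qquad [\Delta]\preceq2R_{\rm loc}[P].\tag{8}$$

*If moreover $[Z]\preceq0$, then $\mathrm{MSE}_k\le C_0(1+\nu)^{-k}$.*

*Proof.* Suppose that $\mathbb EX_{k+1}\le(1-\lambda)\mathbb EX_k+\mathbb EX_k'$ with $3\nu\le\lambda\le1$. Then $[X]\preceq(1+\nu)((1-\lambda)[X]+[X'])$, so $[X]\preceq2[X']/\lambda$. Apply this to (5), noting that $\nu\le\alpha/2\le(1-\rho)/3$. Apply it also to

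$$\mathbb E_kG_i(w_{k+1}^i)\le(1-\underline p_i)G_i(w_k^i)+\bar p_iG_i(z_k^i).$$

This proves the first and third bounds. Summing (7) with $u=z^*$ gives

$$2\alpha[F]\preceq\nu[\|\bar x-z^*\|^2]+\alpha[e]+\alpha^2[Z].$$

Since $\nu\|\bar x_k-z^*\|^2\le\alpha F_k$, the second bound follows. The last claim follows from $\mathrm{MSE}_k\le m\,\mathbb E(2e_k+4F_k/\mu)$. ∎

These three lemmas suffice for Theorem 1. For the rest of this section, assume $\alpha\le c/\Lambda^2$ with $c$ small, take $\nu$ as in Theorem 2, and set $N:=\lceil4\Lambda/\underline p\rceil$. Then

$$N\le5\Lambda/\underline p,\qquad \nu N\le1,\qquad \ln(10N)\le C\Lambda .$$

Let $\mathcal T$ be the set of iterations at which some agent triggers. Extend processes by zero to negative times, and let an empty maximum be zero. For integers $1\le\ell\le N$, define

$$X_k^\sharp:=\max_{t\in\mathcal T\cap[k-N,k)}X_t,\qquad X_k^{\max}:=\max_{k-9N\le t<k}X_t,\qquad (\mathcal M_\ell X)_k:=\max_{1\le d\le8N}\frac1{d+\ell}\sum_{t=k-d}^{k-1}X_t .$$

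Agent $i$ is *stale* at time $k\ge N$ if it has not triggered in $[k-N,k)$. Put

$$\Omega_k:=\sum_{i\text{ stale at }k}\big(G_i(z_{k-N}^i)+G_i(w_{k-N}^i)\big),\qquad S:=[P^\sharp],$$

with $\Omega_k:=0$ for $k<N$. The next lemma reduces the problem to bounding $S$.

**Lemma 4.** *Let $X$ be a nonnegative process.*

*(a) If each $X_k$ is $\mathcal F_{k+1}$-measurable, then $[(\mathcal M_\ell X)^\sharp]\le C\Lambda^2R[X]$.*

*(b) We have $(\mathcal M_\ell X)^\sharp\le X^{\max}$, and*

$$[X^{\max}]\le CN[X],\qquad [(X^\sharp)^{\max}]\le C[X^\sharp],\qquad [(\mathcal M_NX)^{\max}]\le C[X].$$

*(c) For $k\ge N$, $\mathbb E_kZ_k\le C(P_k+P_k^\sharp+\Omega_k)$. Moreover,*

$$[Z]\preceq CS,\qquad [P]\preceq C\alpha S,\qquad \Lambda^2R[\Omega]\preceq CS .$$

*Proof.* Since $\nu N\le1$, delaying a process by at most $20N$ iterations multiplies its weighted sum by at most an absolute constant.

(a) The variable $X_k':=(\mathcal M_\ell X)_k$ is $\mathcal F_k$-measurable and at most $\sum_{d=1}^{8N}X_{k-d}/d$. Hence $[X']\le C\Lambda[X]$. Bound the maximum over trigger times by the sum, and use $\mathbb P(t\in\mathcal T\mid\mathcal F_t)\le m\bar p$. This gives $[(X')^\sharp]\le C\bar pN[X']$, and $\bar pN\le5\Lambda R$.

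(b) The first two claims are immediate. The others follow from

$$(X^\sharp)_k^{\max}\le\sum_{j=0}^9X^\sharp_{k-jN},\qquad (\mathcal M_NX)^{\max}_k\le\frac1N\sum_{t=k-17N}^{k-1}X_t .$$

(c) A stale agent has $w_k^i=w_{k-N}^i$. Any other agent has $w_k^i=z_t^i$ for some $t\in\mathcal T\cap[k-N,k)$. Thus $\Delta_k\le mP_k^\sharp+\Omega_k$, and (6) gives the first claim.

Given $\mathcal F_{k-N}$, an agent is stale at time $k$ with probability at most $(1-\underline p)^N\le\underline p^4$. By (8), $[\Omega]\preceq C\underline p^4R[P]$. Since $\Lambda$ and $R$ are at most $1/\underline p$, we get $\Lambda^2R[\Omega]\preceq C[P]$. Consequently $[Z]\preceq C([P]+S)$. Also, (6) and (8) give $[P]\preceq C\alpha[Z]$. The remaining claims follow because $\alpha$ is small. ∎

Given the past, the estimator may have very heavy tails. We therefore need a martingale bound that involves no deterministic scale.

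**Lemma 5.** *Let $\zeta_1,\dots,\zeta_d$ be bounded real martingale differences with conditional variances $\varsigma_1,\dots,\varsigma_d$. Put $M:=\max_t|\zeta_1+\dots+\zeta_t|$ and $V:=\sum_t(\zeta_t^2+\varsigma_t)$. For $\gamma\ge16$,*

$$\mathbb E\big(M-\sqrt{\gamma V}\big)_+\le4e^{-\gamma/32}\,\mathbb EM .$$

*Proof.* Let $M_t$ be the partial sums of the $\zeta_t$, and $V_t$ those of $\zeta_t^2+\varsigma_t$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp(\lambda M_t-\lambda^2V_t/2)$ is a supermartingale for every real $\lambda$.

Fix $y>0$, and let $\tau$ be the first time at which $|M_t|>y/2$. On the event $\{\sqrt{\gamma V}\le y<M\}$, we have $|\zeta_\tau|\le y/4$. Hence some $t>\tau$ satisfies $|M_t-M_\tau|>y/4$ and $V_t-V_\tau\le y^2/\gamma$. Apply the maximal inequality for nonnegative supermartingales after time $\tau$, with $\lambda=\pm\gamma/(4y)$. This gives

$$\mathbb P\big(\sqrt{\gamma V}\le y<M\big)\le2e^{-\gamma/32}\,\mathbb P(M>y/2).$$

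Integrate over $y$. ∎

From now on, $\gamma:=32\ln(4N^{10})\le C\Lambda$, so the factor in Lemma 5 equals $N^{-10}$. Put $U_k:=Z_k+\mathbb E_kZ_k$. The next lemma shows that, on every time scale, the recent iterates lie near a point with a small gap. Its bounds hold on every sample path, so they remain valid at adaptively chosen times.

**Lemma 6.** *There are $\mathcal F_k$-measurable variables $\Xi_k\ge0$ with $[\Xi^{\max}]\preceq CS$ and the following property. Put $B_k^\ell:=(\mathcal M_\ell U)_k+\Xi_k$. For $k\ge8N$ and $1\le\ell\le N$, there is an $\mathcal F_k$-measurable point $o=o_{k,\ell}$ such that*

$$f(o)-f(z^*)\le C\Lambda^2\alpha B_k^\ell,\qquad \max_{i,\ k-\ell\le t\le k}\|z_t^i-o\|^2\le C\Lambda^2\alpha^2\ell B_k^\ell.\tag{9}$$

*Moreover,*

$$(\mathcal M_\ell P)_k\le C\Lambda^2\alpha B_k^\ell.\tag{10}$$

*Proof.* *Step 1: definition of $\Xi$.* Fix deterministic times $0\le t_0<t_1\le t_0+4N$. In Steps 1 and 2, unmarked sums run over $t_0\le t<t_1$. Put

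$$D:=\max_{t_0\le t\le t_1}\|\bar x_t-\bar x_{t_0}\|,\qquad \zeta_t:=-2\alpha(\bar g_t-\mathbb E_t\bar g_t)^\top(\bar x_t-\bar x_{t_0}).$$

In the notation of Lemma 5, $V\le12\alpha^2D^2\sum U_t$. Since $D\le\alpha\sum\sqrt{U_t}$, we also have $M\le C\alpha^2N\sum U_t$. Hence $\Xi_{t_0,t_1}:=\alpha^{-2}(M-\sqrt{\gamma V})_+$ satisfies

$$M\le\tfrac14D^2+C\Lambda\alpha^2\sum U_t+\alpha^2\Xi_{t_0,t_1},\qquad \mathbb E\,\Xi_{t_0,t_1}\le CN^{-9}\sum\mathbb EZ_t.\tag{11}$$

Set $\Xi_k:=0$ for $k<8N$, and otherwise

$$\Xi_k:=\alpha^{-1}\big(\mathcal M_N(F+e)\big)_k+\alpha^{-2}\rho^{4N}\mathcal E_{k-8N}+\sum_{k-4N\le t_0<t_1\le k}\Xi_{t_0,t_1}.$$

By Lemma 4(b), (8) and (11),

$$[\Xi^{\max}]\preceq C(1+N\rho^{4N}+N^{-5})[Z]\preceq CS .$$

*Step 2: comparison with an earlier iterate.* Let $0\le d\le4N$. Unrolling (5) back to time $k-8N$ gives

$$\sum_{t=k-d}^ke_t\le C\rho^{4N}\mathcal E_{k-8N}+C\alpha^2\sum_{j\ge0}\rho^j(d+1+j+\ell)(\mathcal M_\ell U)_k\le C\alpha^2(d+\ell)B_k^\ell.\tag{12}$$

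Now let $k-4N\le t_0<t_1\le k$. Sum (7) from $t_0$ with $u=\bar x_{t_0}$, once up to a time attaining $D$ and once up to $t_1$. Adding the two inequalities gives

$$D^2+2\alpha\sum(F_t-F_{t_0})_+\le4\alpha\sum(F_{t_0}-F_t)_++2\sum(\alpha e_t+\alpha^2Z_t)+2M .$$

By (11) and (12),

$$D^2+\alpha\sum(F_t-F_{t_0})_+\le C\alpha\sum(F_{t_0}-F_t)_++C\Lambda\alpha^2(k-t_0+\ell)B_k^\ell.\tag{13}$$

This holds for all such pairs $(t_0,t_1)$ simultaneously, and hence for random pairs.

*Step 3: dyadic descent.* Put $k':=k-\ell$. Choose $j_*\le C\Lambda$ with $N\le2^{j_*}\ell<2N$. For $0\le j\le j_*$, let $\phi_j$ be the minimum of $F_t$ over $k'-2^j\ell\le t<k'$, first attained at time $\tau_j$.

If $\phi_j>\phi_{j+1}$, then $\tau_{j+1}<k'-2^j\ell$. Apply (13) with $(t_0,t_1)=(\tau_{j+1},k')$. The sum on its right side vanishes, and the sum on its left side is at least $2^j\ell(\phi_j-\phi_{j+1})$. In all cases, therefore,

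$$\phi_j-\phi_{j+1}\le C\Lambda\alpha B_k^\ell .$$

A minimum is at most an average, so $\phi_{j_*}\le C(\mathcal M_NF)_k\le C\alpha\Xi_k$. It follows that $\phi_0\le C\Lambda^2\alpha B_k^\ell$.

Take $o:=\bar x_{\tau_0}$ and apply (13) with $(t_0,t_1)=(\tau_0,k)$. Since $k-\tau_0\le2\ell$ and $F_t\ge0$, its right side is at most $C\Lambda^2\alpha^2\ell B_k^\ell$. Together with (12), this proves (9). With $P_t\le4F_t+2e_t$, it also gives

$$\sum_{t=k-\ell}^{k-1}P_t\le C\Lambda^2\alpha\ell B_k^\ell .$$

To prove (10), consider a window of length $d$. If $d\le N$, use the last bound at scale $\max\{d,\ell\}$ and the fact that $B_k^\ell$ is nonincreasing in $\ell$. If $d>N$, the average of $P$ over the window is at most $C\alpha\Xi_k$. ∎

Define $b_\ell:=[(B^\ell)^\sharp]$. The next lemma shows that only the large values of the estimator are amplified by $R$.

**Lemma 7.** *For any $\mathcal F_k$-measurable levels $\Gamma_k\ge0$,*

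$$b_\ell\preceq CS+\frac{C\Lambda}{\ell}[\Gamma^{\max}]+C\Lambda^2R\,[(Z-\Gamma)_+].$$

*Proof.* Put $X_t:=\min\{Z_t,\Gamma_t\}$ and $Z_t^\circ:=\mathbb E_tZ_t$. Apply Lemma 5 to $X_t-\mathbb E_tX_t$ on a window $[k-d,k)$ with $d\le8N$. There $V\le(\max_t\Gamma_t)\sum_t(X_t+2\mathbb E_tX_t)$, so Young's inequality gives

$$\sum_tX_t\le4\sum_tZ_t^\circ+\gamma\max_t\Gamma_t+2\big(M-\sqrt{\gamma V}\big)_+ .$$

The last term has expectation at most $4N^{-10}\sum_t\mathbb EZ_t$. Let $\Xi_k'$ be the sum of these terms over $d$. Lemma 4(b) gives $[(\Xi')^\sharp]\le C[Z]$.

Since $U=X+(Z-\Gamma)_++Z^\circ$, Lemmas 4 and 6 now give

$$b_\ell\preceq C[(\mathcal M_\ell Z^\circ)^\sharp]+\frac{C\Lambda}\ell[\Gamma^{\max}]+C\Lambda^2R[(Z-\Gamma)_+]+CS .$$

In the first term, use $Z^\circ\le C(P+P^\sharp+\Omega)$. Inequality (10) and Lemma 4 give

$$[(\mathcal M_\ell P)^\sharp]\preceq C\Lambda^2\alpha b_\ell,\qquad [(\mathcal M_\ell P^\sharp)^\sharp]\le CS,\qquad [(\mathcal M_\ell\Omega)^\sharp]\preceq CS .$$

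Since $\Lambda^2\alpha\le c$, the multiple of $b_\ell$ can be moved to the left side. ∎

We can now close a system of inequalities across the time scales.

**Proposition 1.** *For all integers $1\le\ell,\ell'\le N$,*

$$S\preceq C\Lambda^2(\alpha+\alpha^2\ell)\,b_\ell,\tag{14}$$

$$b_\ell\preceq CS+C\Lambda^4\Big(\alpha R+\frac{\alpha^2\ell'}{\ell}\Big)(S+b_{\ell'}),\tag{15}$$

$$b_\ell\preceq C\Lambda^4\Big(1+\frac{\alpha^2}{\underline p\,\ell}\Big)S.\tag{16}$$

*Proof.* Inequality (14) follows from (9) and from (6) with $u=o_{k,\ell}$.

For (15), let $k\ge9N$. An agent that is not stale has $w_k^i=z_\tau^i$ with $\tau\in\mathcal T\cap[k-N,k)$. The point $o:=o_{\tau,\ell'}$ is $\mathcal F_k$-measurable, and (4) gives

$$\|\hat g_k^i\|^2\le3\|h_{i,s}(z_k^i)\|^2+3\|h_{i,s}(o)-h_i(o)\|^2+12\|w_k^i-o\|^2 .$$

By (9), the last term is at most $\Gamma_k:=C\Lambda^2\alpha^2\ell'(B^{\ell'})_k^\sharp$. The middle term has conditional mean at most $3G_i(o)\le C\Lambda^2\alpha(B^{\ell'})_k^\sharp$. A stale agent satisfies $\mathbb E_k\|\hat g_k^i\|^2\le C(P_k+\Omega_k)$. Hence

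$$\mathbb E_k(Z_k-\Gamma_k)_+\le C\big(P_k+\Omega_k+\Lambda^2\alpha(B^{\ell'})_k^\sharp\big).$$

Also, $[\Gamma^{\max}]\le C\Lambda^2\alpha^2\ell'b_{\ell'}$ by Lemma 4(b). Lemmas 7 and 4(c) give (15).

For (16), take instead $\Gamma_k:=C(\Lambda^2\alpha^2NB_k^N+P_k^\sharp)$. By (9) at scale $N$, an agent that is not stale satisfies

$$\|\hat g_k^i\|^2\le2\|z_k^i-w_k^i\|^2+2G_i(w_k^i)\le\Gamma_k .$$

A stale agent satisfies

$$\|\hat g_k^i\|^2\le3\|z_k^i-z_{k-N}^i\|^2+3\|h_{i,s}(z_{k-N}^i)\|^2+3\|h_{i,s}(w_k^i)-h_i(w_k^i)\|^2,$$

and the first term is at most $\Gamma_k$. Thus $\mathbb E_k(Z_k-\Gamma_k)_+\le C\Omega_k$. Lemmas 4 and 6 give $[\Gamma^{\max}]\preceq C(\Lambda^2\alpha^2N+1)S$. Lemmas 7 and 4(c), together with $N\le5\Lambda/\underline p$, give (16). ∎

## 5 Case Study: A Divergent Instance

This section constructs the instance of Theorem 3. Let $K$ be a large constant depending only on $A$. Here and in Appendix C, the constants $C$ do not depend on $K$ or $J$.

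**Parameters.** Suppose that $R\ge R_0:=K^{12}$, so that $\Psi\le K^{-3}$. Let $J$ attain the infimum in (2). Put

$$a:=K^2\Psi\le1/K,\qquad r:=(K/a)^{(J+1)/J},\qquad \omega_j:=(K/a^2)^j,\qquad \beta_j^0:=\frac{K\underline p}{a}\Big(\frac ra\Big)^j\quad(0\le j\le J).$$

Let $\beta_j$ be the integer power of two in $[\beta_j^0,2\beta_j^0)$, and let $d:=\beta_J/\beta_0$, which is an integer. By (2),

$$K^2\le K/a\le r\le\min\{R,(K/a)^2\},\qquad \beta_J^0=\frac{K^{J+2}\underline p}{a^{2J+2}}\le K^{-5},\qquad \frac{\beta_J^0}{\beta_0^0}=\frac{K\omega_J}a .$$

For large $K$, these relations imply

$$\begin{gathered}\sum_j\beta_j\le2\beta_J\le\tfrac12,\qquad a^2r\beta_J\le1,\qquad r\underline p\le\tfrac12,\qquad d\ge\frac{K\omega_J}{2a},\\ a\beta_j\ge2^jK\underline p,\qquad a\beta_{j+1}\le2r\beta_j,\qquad \frac{\beta_j}{\omega_j}\le\frac{2\beta_{j+1}}{\omega_{j+1}}.\end{gathered}\tag{17}$$

**Functions.** A point $u$ consists of blocks $u^{(0)},\dots,u^{(J)}\in\mathbb R^d$. Agent 1 has $q_1=2/\beta_0$ components, of the following types.

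- *Type $j$, for $0\le j<J$.* For each sign $\varepsilon=\pm1$, there are $\beta_j/\beta_0$ copies of
$$\tfrac12\|u^{(j)}+\varepsilon u^{(j+1)}\|^2 .$$
- *Type $J$.* For each sign $\varepsilon$ and each $t\in\{1,\dots,d\}$, there is one copy of
$$\tfrac12\xi_t(u)^2+\tfrac\varepsilon3u_t^{(0)}\xi_t(u),\qquad \xi_t(u):=\big(\|u^{(J)}\|^2+(u_t^{(0)})^2\big)^{1/2}.$$
- The remaining components are zero.

Type $j$ is sampled with probability $\beta_j$. For a unit vector $b$, the function $x\mapsto(b^\top x)\|x\|$ is continuously differentiable. At $x\ne0$, with $\tilde x:=x/\|x\|$, its Hessian is

$$b\tilde x^\top+\tilde xb^\top+(b^\top\tilde x)(I-\tilde x\tilde x^\top),$$

which has norm at most $3$. Hence every component is convex and $2$-smooth. The signed terms cancel in the average, which is

$$f(u)=\frac12\sum_{j=0}^J\lambda_j\|u^{(j)}\|^2,\qquad \lambda_0=2\beta_0,\qquad \lambda_j=\beta_{j-1}+\beta_j\quad(j\ge1).$$

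Thus $\beta_j\le\lambda_j\le2\beta_j$, the function $f$ is strongly convex, and $z^*=0$. Every other agent has the single component $f$.

We run Algorithm 1 with step-size $a$. For any $\alpha\ge2K^2\Psi/L$, multiplying all components by $a/\alpha$ gives an $L$-smooth problem with the same iterates at step-size $\alpha$.

**Triggering rule.** Put $\Phi(u):=\max_j\omega_j\|u^{(j)}\|^2$. Agent 1 uses

$$p_k^1=\begin{cases}r\underline p,&\Phi(z_k^1)>2\Phi(w_k^1),\\ \underline p,&\text{otherwise},\end{cases}\tag{18}$$

and all other agents use $\underline p$. Given $\mathcal F_k$, the coins are independent of the samples. Since $r\le R$, Assumption 4 holds.

## 6 Conclusions and Future Work

With convex components, unequal triggered probabilities do not restrict the step-size of *Push-LSVRG-UP*, but adaptive ones do. Their cost is described by the staircase (2) on every strongly connected directed network.

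Several questions remain open. A polylogarithmic gap separates the bounds outside the rare-trigger regime of Corollary 1, and the network constants have not been optimized. Theorem 3 concerns mean-square divergence, so the almost sure threshold is still undetermined. The instance also uses high dimension and nonquadratic components, and linear models may tolerate larger step-sizes.

## Appendix A: Proof of Theorem 1

By (6) and (8),

$$[Z]\preceq6R_{\rm loc}[P]\preceq6R_{\rm loc}\big(4\alpha[Z]+6[\mathcal E]\big)\preceq R_{\rm loc}\big(24\alpha+10368\kappa^2\alpha^2\big)[Z].$$

The last coefficient is below $1/2$. Hence $[Z]\preceq0$, and Lemma 3 completes the proof. ∎

## Appendix B: Proof of Theorem 2

If $R=1$, the claim follows from Theorem 1. Otherwise let $J:=J_0$ from (3), and choose the scales

$$\ell_j:=\min\big\{N,\ \lceil\alpha^{-1}(R/\alpha)^j\rceil\big\},\qquad 0\le j\le J .$$

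They satisfy

$$\alpha^2\ell_0\le2\alpha,\qquad \frac{\alpha^2\ell_{j+1}}{\ell_j}\le2\alpha R,\qquad \frac{\alpha^2}{\underline p\,\ell_J}\le1+\frac{\alpha^{J+3}}{\underline pR^J}.$$

By (15), there is $\chi=C\Lambda^4\alpha R$ such that

$$S+b_{\ell_j}\preceq CS+\frac\chi2\big(S+b_{\ell_{j+1}}\big),\qquad 0\le j<J .$$

Iterate this inequality, use $\sum_{j<J}(\chi/2)^j\le2(1+\chi^J)$, and apply (16) at the last scale. This gives

$$b_{\ell_0}\preceq CS+C\Lambda^4\chi^J\Big(1+\frac{\alpha^{J+3}}{\underline pR^J}\Big)S .$$

Substituting into (14), we obtain

$$S\preceq\Big(C\Lambda^2\alpha+C^{J+1}\Lambda^{4J+6}\big(R^J\alpha^{J+1}+\alpha^{2J+4}/\underline p\big)\Big)S,$$

where $C$ does not depend on $J$.

By (3), $R^J\Psi^{J+1}\le1$ and $\Psi^{2J+4}\le\underline p$. For $\alpha\le c\Psi/\Lambda^6$ with $c\le1$, the coefficient of $S$ is therefore at most $Cc+2(Cc)^{J+1}$. This is at most $1/2$ for small $c$, uniformly in $J$.

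Since $S$ is finite for every horizon, $S\preceq0$. Lemma 4(c) gives $[Z]\preceq0$, and Lemma 3 completes the proof. ∎

**Remark 4.** For $R>1$, this proof uses the lower bound on the probabilities only to estimate $[\Omega]$. Suppose instead that the decisions are arbitrary and non-anticipating, and that every agent triggers at least once in any $q\ge2$ consecutive iterations. With $\underline p:=1/q$ and $\bar p:=1$, we have $\Omega=0$. The same proof then gives linear convergence for $\alpha L\le c\,q^{-1/4}/\ln^6(eq)$.

## Appendix C: Proof of Theorem 3

Consider the instance of Section 5 with a common nonzero initial point. Write $z,w,p$ for $z_k^1,w_k^1,p_k^1$, and suppress the index $k$ where possible. Let $\bar z$ be the average of the $z_k^i$, and put $\eta:=g_k^1-\nabla f(z)$. Then $\mathbb E_k\eta=0$ and

$$\bar x_{k+1}^{(j)}=\check x^{(j)}-\frac am\eta^{(j)},\qquad \check x^{(j)}:=\bar x^{(j)}-a\lambda_j\bar z^{(j)}.\tag{19}$$

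Define

$$\langle X\rangle:=\sum_{k\ge0}(1+\underline p)^{-k}\,\mathbb EX_k,\qquad \partial X_k:=\mathbb E_kX_{k+1}-X_k .$$

Whenever $\langle|X|\rangle<\infty$ and $X_0$ is deterministic,

$$\langle\partial X\rangle=\underline p\langle X\rangle-(1+\underline p)X_0.\tag{20}$$

By the root test, it suffices to show that $\sum_k(1+\underline p)^{-k}\mathrm{MSE}_k=\infty$. Suppose that this sum is finite. Each $\bar x_k$ is a convex combination of the $z_k^i$, and $\|w_k^1\|^2\le\sum_{t\le k}\|z_t^1\|^2$. All discounted sums below are therefore finite. In particular, $W:=\langle\Phi(w)\rangle\in(0,\infty)$.

*Step 1: large excursions have little weight.* Put $H:=\Phi(z)\mathbf 1\{\Phi(z)>2\Phi(w)\}$, so that $\Phi(z)\le H+2\Phi(w)$. By (18),

$$\partial\Phi(w)=p\big(\Phi(z)-\Phi(w)\big)\ge\tfrac12r\underline pH-\underline p\,\Phi(w).$$

In particular, $\mathbb E\Phi(w_k)\ge(1-\underline p)^k\Phi(w_0)$. Summing this bound, and applying (20) to the displayed inequality, we get

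$$(1+\underline p)\Phi(w_0)\le2\underline pW,\qquad \langle H\rangle\le4W/r,\qquad \langle\Phi(z)\rangle\le6W.\tag{21}$$

*Step 2: the agreement error is small.* Use the norm $\|u\|_\omega^2:=\sum_j\omega_j\|u^{(j)}\|^2$, and put $D:=\max_i\|z_k^i-\bar x_k\|_\omega^2$.

The vector $\eta$ is the centered version of $\nabla f_{1,s}(z)-\nabla f_{1,s}(w)$. Components of type $j$ act only on blocks $j$ and $j+1$ modulo $J+1$. They contribute at most $C(\beta_j/\omega_j)\Phi(z-w)$ to the Euclidean second moment of this difference; for $j=J$, this uses $d\ge\omega_J$. By (17),

$$\mathbb E_k\|\eta\|_\omega^2\le C\beta_J\big(\Phi(z)+\Phi(w)\big),\qquad \|\nabla f(z_k^i)\|_\omega^2\le C\beta_J\big(\Phi(z)+D\big).\tag{22}$$

Lemma 1 in the norm $\|\cdot\|_\omega$, with $\mathcal E_0=0$, gives $\langle D\rangle\le Ca^2\beta_J(W+\langle D\rangle)$. Since $a^2\beta_J\le1/r\le K^{-2}$, for large $K$ we obtain

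$$\langle H+D\rangle\le CW/r.\tag{23}$$

Put $\Upsilon:=\Phi(z)+\Phi(w)+D$. Whenever $p>\underline p$, we have $\Upsilon\le2H+D$. Hence (20), (21) and (23) imply

$$\langle\Upsilon\rangle\le CW,\qquad \langle p\Upsilon\rangle\le C\underline pW,\qquad |\langle\partial X\rangle|\le C\underline pW\ \text{ whenever }|X|\le C\Upsilon.\tag{24}$$

*Step 3: the last block carries little of $W$.* By convexity,

$$\|\check x^{(J)}\|^2\le(1-a\lambda_J)\|\bar x^{(J)}\|^2+a\lambda_J\|\bar x^{(J)}-\bar z^{(J)}\|^2 .$$

Apply (24) to $X=\omega_J\|\bar x^{(J)}\|^2$, and use (19) and (22). This gives

$$a\lambda_J\langle X\rangle\le a\lambda_J\langle D\rangle+Ca^2\beta_JW+C\underline pW .$$

By (17) and (23), it follows that

$$\omega_J\langle\|z^{(J)}\|^2\rangle\le CW/K.\tag{25}$$

For block $0$, equation (19) gives

$$\partial\|\bar x^{(0)}\|^2\ge\frac{a^2}{m^2}\mathbb E_k\|\eta^{(0)}\|^2-Ca\beta_0\Upsilon .$$

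Hence $\langle\|\eta^{(0)}\|^2\rangle\le C\beta_0W/a$ by (24) and (17).

Let $\psi_t(u)$ be the derivative of $u_t^{(0)}\xi_t(u)$ with respect to $u_t^{(0)}$. It lies in $[\xi_t(u),2\xi_t(u)]$. Given a sample of type $J$ with index $t$, the sign $\varepsilon$ is uniform. It enters $\eta_t^{(0)}$ only through the term $\frac\varepsilon3(\psi_t(z)-\psi_t(w))$. Using $(x-y)^2\ge x^2/2-y^2$, we obtain

$$\mathbb E_k\|\eta^{(0)}\|^2\ge\frac{\beta_J}9\Big(\frac12\|w^{(J)}\|^2-4\|z^{(J)}\|^2-\frac4d\|z^{(0)}\|^2\Big).$$

Combining the two bounds on $\eta^{(0)}$ with (25) and (17) gives

$$\omega_J\langle\|w^{(J)}\|^2\rangle\le C\Big(\frac{\omega_J}{ad}+\frac1K+\frac{\omega_J}d\Big)W\le\frac{CW}K.\tag{26}$$

*Step 4: the iterate separates from its anchor.* Let $I^j$ be the indicator that $j$ is the smallest index attaining the maximum in $\Phi(w)$. These indicators sum to one and change only when agent 1 triggers. Define

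$$W':=\sum_{j<J}\big\langle I^j\omega_j\|z^{(j)}-w^{(j)}\|^2\big\rangle .$$

For $X:=I^j\omega_j\,\bar x^{(j)\top}w^{(j)}$, equation (19) and the independence of the coin and the sample give

$$\big|\partial X+a\lambda_jI^j\omega_j\,\bar z^{(j)\top}w^{(j)}\big|\le Cp\Upsilon .$$

By (24) and (17),

$$\big|\big\langle I^j\omega_j\,\bar z^{(j)\top}w^{(j)}\big\rangle\big|\le\frac{C\underline pW}{a\beta_j}\le\frac{C2^{-j}W}K .$$

Replacing $\bar z$ by $z$ changes the sum of these terms over $j$ by at most

$$2\big\langle\sqrt{D\,\Phi(w)}\big\rangle\le CW/\sqrt r\le CW/K .$$

Expanding the squares in $W'$ and using (26), we conclude that

$$W'\ge\sum_{j<J}\langle I^j\Phi(w)\rangle-CW/K\ge(1-C/K)W.\tag{27}$$

*Step 5: separation produces excursions.* Fix $j<J$, and define the convex function

$$\varphi_k(x):=I^j\big(\omega_{j+1}\|x\|^2-8\Phi(w)\big)_+,\qquad x\in\mathbb R^d .$$

The parallelogram identity gives

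$$\tfrac12\big(\varphi_k(x+x')+\varphi_k(x-x')\big)\ge I^j\big(\omega_{j+1}\|x\|^2+\omega_{j+1}\|x'\|^2-8\Phi(w)\big)_+\ge\varphi_k(x)+\varphi_k(x').$$

Take $x':=\frac am(z^{(j)}-w^{(j)})$. Given a sample of type $j$, the sign $\varepsilon$ enters $\bar x_{k+1}^{(j+1)}$ only through the term $-\varepsilon x'$. Average over this sign, and then apply Jensen's inequality to the remaining randomness. This yields

$$\mathbb E_k\varphi_k\big(\bar x_{k+1}^{(j+1)}\big)\ge\varphi_k\big(\check x^{(j+1)}\big)+\beta_j\varphi_k(x').\tag{28}$$

Put $X_k:=\varphi_k(\bar x_k^{(j+1)})$. If $X_k>0$, then

$$\omega_{j+1}\|\bar x^{(j+1)}\|^2\le2H+2D+4\Phi(w)\le2H+2D+\tfrac12\omega_{j+1}\|\bar x^{(j+1)}\|^2,$$

so $\omega_{j+1}\|\bar x^{(j+1)}\|^2\le4(H+D)$. In all cases, therefore,

$$X_k\le4I^j(H+D),\qquad \varphi_k\big(\check x^{(j+1)}\big)\ge X_k-Ca\beta_{j+1}I^j(H+D).$$

If agent 1 does not trigger, then $\varphi_{k+1}=\varphi_k$. If it does, we use $X_{k+1}\ge0$. By (17), $p\le r\underline p\le\min\{1/2,r\beta_j\}$ and $a\beta_{j+1}\le2r\beta_j$. Hence (28) gives

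$$\partial X\ge\tfrac12\beta_j\varphi_k(x')-Cr\beta_jI^j(H+D).$$

On the other hand, (20) gives $\langle\partial X\rangle\le\underline p\langle X\rangle\le4\beta_j\langle I^j(H+D)\rangle$. Since $a^2\omega_{j+1}=K\omega_j$, dividing by $\beta_j$ yields

$$\Big\langle I^j\Big(\frac K{m^2}\,\omega_j\|z^{(j)}-w^{(j)}\|^2-8\Phi(w)\Big)\Big\rangle\le Cr\,\langle I^j(H+D)\rangle .$$

Summing over $j<J$ and using (23) gives $W'\le CW/K$. For large $K$, this contradicts (27), because $0<W<\infty$. ∎

## Appendix D: Proof of Corollary 1

Theorem 3 gives $\alpha^*L\le C\Psi$, and Theorem 1 gives $\alpha^*L\ge c/R$.

If $\ln(1/\underline p)\ge2\ln^2R$, then $J_0+1\ge\ln R$, and (3) gives $\Psi\le e/R$. Both claims follow in this case. Otherwise $\Lambda\le3\ln^2R$, and Theorem 2 gives $\alpha^*L\ge c\Psi/\ln^{12}R$. ∎
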